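# Ballast: Chebyshev Acceleration of Asynchronous Pairwise Gossip on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous decentralized learning, each worker exchanges parameters with one random neighbor at a time. The best known guarantees for such methods scale as $\sqrt{\chi_1\chi_2}$, where $\chi_1$ is the inverse spectral gap of the network and $\chi_2$ measures the largest effective resistance of a link. Synchronous Chebyshev methods, which use every link in every round, have no factor $\chi_2$, and this factor can be as large as the number of workers. We remove it on every connected graph, with no logarithmic loss, when neighbors are selected uniformly. Our method, Ballast, keeps the two buffers and the messages of A²CiD² and gives each worker a scalar mass. The proof rests on a new inequality which shows that links of large resistance are rare in every part of every graph. As a consequence, one random exchange per worker and per unit of time suffices to match the running times of accelerated synchronous optimization. We also prove that no choice of the constant parameters of A²CiD² achieves our rate.

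## 1 Introduction

Decentralized training repeatedly averages vectors over a network. Synchronous methods do this in about $\sqrt{\chi_1}$ rounds by Chebyshev acceleration [20], but each round activates every link. Randomized pairwise gossip [2] activates one link per worker and per unit of time, and needs time $\chi_1$. It is natural to ask for the speed of the first approach at the cost of the second.

Continuous momentum goes part of the way. Even et al. [3] reduced the averaging time to $\sqrt{\chi_1\chi_2}$, and Nabli, Belilovsky and Oyallon [13] brought this acceleration to deep learning with A²CiD². The factor $\chi_2$ is harmless on rings, grids and complete graphs. It is large when dense clusters are joined by a few links: a single bridge between two cliques gives $\chi_2\asymp n$. One could activate such links more often, but the pairing need not be under the algorithm's control. In [13], for example, workers are paired by availability, and the resulting choice of neighbor is observed to be close to uniform.

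We show that the pairing can be left as it is. It is enough to make the endpoints of resistive links heavier. Our contributions are: **(1)** an inequality, valid on every graph, which bounds the local resistances by an absolute constant on average against every test function of low energy; **(2)** a two-buffer gossip dynamic which averages in time $\mathcal O(\sqrt{\chi_1}\log(1/\epsilon))$ on every graph; **(3)** optimization methods with the same dependence on the network; **(4)** graphs on which our time constant is $\mathcal O(n)$, while that of A²CiD² is $\Omega(n^{4/3})$ however it is tuned.

Sec. 3.1 and 3.2 introduce the model and the dynamic, and Sec. 3.3 explains the idea. Sec. 3.4 states the results and Sec. 3.5 compares them with synchronous methods. The proofs are in the Appendix.

## 2 Related Work

**Accelerated synchronous methods.** Scaman et al. [20] and Kovalev et al. [9] obtained optimal rates for strongly convex problems. Lu and De Sa [12] treated non-convex stochastic problems up to logarithmic factors, and [8, 22] are recent results for stochastic convex problems. All of these depend on the square root of the spectral gap and use full rounds of communication.

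**Accelerated pairwise gossip.** Hendrikx et al. [5] match the synchronous rate on nearly regular graphs, assuming that every edge resistance is within a constant factor of the average. Related accelerated protocols appear in [4, 11]. The continuized method of [3] needs only a shared clock and has time constant $\sqrt{\chi_1\chi_2}$. Its bound in terms of the gap alone loses the square root of the maximal degree. DADAO [14] and A²CiD² [13] inherit the factor $\chi_2$. Narayanan [15] speeds up averaging across one known sparse cut by non-convex updates.

Our Lyapunov computation is a weighted form of the one in [3], and node-dependent curvatures already occur in [5]. What is new is the choice of the weights and the inequality which controls their cost.

**Choosing the links.** An algorithm that controls which links are used can sparsify the graph [21] or route along spanning trees [23]. Here the activation process is given.

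**Degrees and resistances.** Holm et al. [6] show that sampling $k\ge c\log n$ edges at each vertex leaves $\mathcal O(n/k)$ edges between components. Alev et al. [1] partition graphs into clusters of small resistance diameter. Theorem 3.4 is in the spirit of these results, but it is a weighted functional inequality and its proof does not use them.

**Gradient tracking.** Our second optimization method combines standard tools: tracking with non-uniform weights [18], Nesterov's method [16], and the inexact-oracle analysis of [10, 19].

**Notations:** The network is a connected simple graph $(V,\mathcal E)$ with $n\ge2$ vertices and degrees $d_i$. For an edge $e=\{i,j\}$, let $b_e\in\mathbb R^n$ be the difference of the basis vectors of $i$ and $j$. For $x=(x^1,\dots,x^n)$ with $x^i\in\mathbb R^p$, we write $\bar x=\frac1n\sum_ix^i$ and $\|x\|_n^2=\frac1n\sum_i\|x^i\|^2$. The symbols $\mathcal O$, $\Omega$ and $\asymp$ hide absolute constants only.

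**Table 1.** Network-dependent running times (the bias terms, for optimization) under uniform neighbor selection at rate 1. Logarithms are omitted.

| Method | Averaging | Strongly convex | Non-convex |
|---|---|---|---|
| Randomized gossip [2] | $\chi_1$ | – | – |
| Continuized gossip [3], DADAO [14] | $\sqrt{\chi_1\chi_2}$ | $\sqrt{L/\mu}\,\sqrt{\chi_1\chi_2}$ | – |
| A²CiD² [13] | $\sqrt{\chi_1\chi_2}$ | $(L/\mu)\sqrt{\chi_1\chi_2}$ | $(L\Delta/\epsilon)\sqrt{\chi_1\chi_2}$ |
| **This paper** | $\sqrt{\chi_1}$ | $\sqrt{L/\mu}\,\sqrt{\chi_1}$ | $(L\Delta/\epsilon)\sqrt{\chi_1}$ |

## 3 Method

### 3.1 Model of the network

We use the model of [13]. Workers share a clock, and exchanges are symmetric and instantaneous.

**Assumption 3.1 (Poisson processes).** Worker $i$ obtains stochastic gradients at the points of a Poisson process $N^i_t$ of rate 1. The edge $e=\{i,j\}$ is activated at the points of a Poisson process $M^{ij}_t$ of rate $\lambda_e=\lambda_{ij}>0$. All these processes are independent.

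The Laplacian is $\Lambda=\sum_e\lambda_eb_eb_e^{\mathsf T}$, and $1/\chi_1$ is its smallest positive eigenvalue. The resistance of $e$ is $R_e=b_e^{\mathsf T}\Lambda^+b_e$, and $\chi_2=\frac12\max_eR_e$.

**Definition 3.2 (Local resistances and masses).** Let
$$r_i=\tfrac12\max_{e\ni i}R_e,\qquad m_i=\max(r_i,\bar r),\qquad w_i=\frac{m_i}{\sum_jm_j},$$
where $\bar r$ is the mean of the $r_i$. Write $\hat x=\sum_iw_ix^i$ for the weighted mean. Let $\chi_\star>0$ be the smallest number such that
$$\sum_im_i(u_i-\hat u)^2\le\chi_\star^2\,u^{\mathsf T}\Lambda u\qquad\text{for all }u\in\mathbb R^n.\tag{1}$$

Since $m_i\le\chi_2$ and $\hat u$ minimizes $c\mapsto\sum_im_i(u_i-c)^2$, every network satisfies $\chi_\star\le\sqrt{\chi_1\chi_2}$.

**Assumption 3.3 (Uniform neighbor selection).** For some $\rho>0$, every edge satisfies $\lambda_{ij}\ge\rho/\min(d_i,d_j)$.

This holds if each worker calls a uniformly random neighbor at rate at least $\rho$. When all call rates equal $\rho$, we have $\lambda_{ij}=\rho/d_i+\rho/d_j$. The assumption places no restriction on the graph.

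### 3.2 Training dynamic

We minimize $f=\frac1n\sum_if_i$ from unbiased stochastic gradients $\nabla F_i(x,\xi)$ with independent samples $\xi$. Let $\eta=1/(2\chi_\star)$ and let $\gamma\ge0$ be a step size. Ballast is the dynamic
$$\begin{aligned}
dx^i_t&=\eta(\tilde x^i_t-x^i_t)\,dt-\frac{\gamma}{nw_i}\int\nabla F_i(x^i_t,\xi)\,dN^i_t(\xi)-\sum_{j\sim i}\frac{m_j}{m_i+m_j}(x^i_t-x^j_t)\,dM^{ij}_t,\\
d\tilde x^i_t&=\eta(x^i_t-\tilde x^i_t)\,dt-\frac{\gamma}{nw_i}\int\nabla F_i(x^i_t,\xi)\,dN^i_t(\xi)-\sum_{j\sim i}\frac{\chi_\star}{2m_i}(x^i_t-x^j_t)\,dM^{ij}_t,
\end{aligned}\tag{2}$$
started from $x_0=\tilde x_0$. Jumps are evaluated at left limits.

In an exchange, the two workers move to their center of mass and update their momentum buffers. If all masses are replaced by $\chi_2$, then (2) is exactly A²CiD² with the parameters of [13]. The masses are computed once, from the same resistances that define $\chi_2$.

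### 3.3 Informal explanation through the barbell graph

Let an exchange on $e=\{i,j\}$ meet a disagreement $\delta$. The random kick to the momentum adds energy $R_e\delta^2/4$, while averaging removes energy $\frac{m_im_j}{m_i+m_j}\delta^2$. The second effect compensates the first when both masses are at least $R_e/2$. On the other hand, heavier workers oscillate more slowly, and $\chi_\star$ is the time scale of the slowest oscillation.

Consider two equal cliques joined by a bridge, with $\rho=1$. The bridge has resistance of order $n$, and the other edges have resistance of order 1. If the masses are equal, this compensation makes all of them of order $n$, which costs a factor $\sqrt n$. Giving mass of order $n$ to the two ends of the bridge alone changes the total mass by a constant factor. Our main inequality says that the extra mass is this cheap on every graph.

### 3.4 Theoretical analysis of Ballast

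**Theorem 3.4 (Resistance inequality).** Under Assumption 3.3, every $u\in\mathbb R^n$ satisfies
$$\sum_ir_iu_i^2\le\frac1\rho\Big(160\,\|u\|^2+8\,\chi_1\,u^{\mathsf T}\Lambda u\Big).$$
Consequently $\bar r\le160/\rho$ and
$$\chi_\star\le19\sqrt{\chi_1/\rho}.$$

The algorithm uses $\chi_\star$ itself, so these constants do not enter its tuning. Assumption 3.1 is in force from now on.

**Theorem 3.5 (Averaging).** Let worker $i$ hold $v^i\in\mathbb R^p$. Run (2) with $\gamma=0$ and $x^i_0=\tilde x^i_0=v^i/(nw_i)$. Then
$$\mathbb E\|x_t-\bar v\mathbf 1\|_n^2\le8\,e^{-t/(2\chi_\star)}\,\|v\|_n^2 .$$
In particular, under Assumption 3.3, relative squared error $\epsilon$ is reached by time $38\sqrt{\chi_1/\rho}\,\log(8/\epsilon)$ on every graph.

Both theorems are proved in Appendix C. The next result, proved in Appendix E, shows that a sharper analysis of A²CiD² could not give this rate. The *necklace* consists of $N$ disjoint cliques with $N^2+1$ vertices each, together with a cycle through one vertex of each clique.

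**Proposition 3.6 (Equal masses do not suffice).** Take the necklace with $N$ large and $\lambda_{ij}=1/d_i+1/d_j$. Then $\chi_\star=\mathcal O(n)$. Consider (2) with $\gamma=0$, with any $\eta\ge0$, and with the two exchange coefficients replaced by any constants $\alpha\in[0,1]$ and $\tilde\alpha\ge0$. If $e^{t/T}\,\mathbb E\|x_t-\bar x_0\mathbf 1\|_n^2$ is bounded in $t$ for every $x_0=\tilde x_0$, then $T=\Omega(n^{4/3})$.

We turn to optimization. All workers start from the same point $x_{\rm in}$.

**Assumption 3.7 (Objectives).** Each $f_i$ is $L$-smooth, $f(x_{\rm in})-\inf f\le\Delta$, and $\mathbb E\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.

**Proposition 3.8 (Training with Ballast).** Suppose that Assumption 3.7 holds and that $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$. There is an absolute $c>0$ such that, for $0<\gamma\le c/(L(1+\chi_\star))$, the dynamic (2) satisfies
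$$\frac1T\int_0^T\mathbb E\|\nabla f(\hat x_t)\|^2dt=\mathcal O\Big(\frac{\Delta}{\gamma T}+\frac{L\gamma(\sigma^2+\zeta^2)}{n}+L^2\gamma^2\chi_\star\big(\sigma^2+(1+\chi_\star)\zeta^2\big)\Big).$$

Since $L\gamma\chi_\star\le c$, this implies the non-convex bound of [13], under these noise assumptions, with $\chi_\star$ in place of $\sqrt{\chi_1\chi_2}$. A few more buffers remove the heterogeneity assumption and accelerate in $L/\mu$ as well.

**Algorithm 1 (Ballast with tracking).** The parameters are $\beta,\tau,\theta,k_0,K$. Let $\mathrm{Mix}(u)$ be the value of $x$ after running (2) with $\gamma=0$ from $x=\tilde x=u$ for time $2\chi_\star\log(2/\theta)$. Write $u^\sharp=(u^i/(nw_i))_i$. Set $x_k=x_{\rm in}\mathbf 1$ for $k\le0$ and $g_{-k_0-1}=s_{-k_0-1}=0$. For $k=-k_0,\dots,K-1$:

1. Set $y_k=x_k+\beta(x_k-x_{k-1})$.
2. Collect samples $\xi$ for time $\tau$, and set $g^i_k=g^i_{k-1}+\frac1\tau\sum_\xi\big(\nabla F_i(y^i_k,\xi)-g^i_{k-1}\big)$.
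3. Set $s_k=\mathrm{Mix}\big(s_{k-1}+(g_k-g_{k-1})^\sharp\big)$. If $k\ge0$, also set $x_{k+1}=\mathrm{Mix}(y_k)-\frac1{4L}s_k$, using the same exchanges.

The phases end at fixed times of the shared clock, so no worker waits for another.

**Theorem 3.9 (Synchronous rates from pairwise exchanges).** Suppose that Assumptions 3.3 and 3.7 hold. Let $\ell=1$ if $\sigma=0$, and $\ell=\log(2n)$ otherwise. Let $\Gamma_0^2=\frac1n\sum_i\|\nabla f_i(x_{\rm in})\|^2$. With the parameters given in Appendix D.2, Algorithm 1 has the following guarantees.

- **(Strong convexity.)** If each $f_i$ is $\mu$-strongly convex and $\epsilon\le\Delta/2$, then $\mathbb Ef(\hat x_K)-\min f\le\epsilon$ after time
$$\mathcal O\left(\Big(\frac{\sigma^2}{n\mu\epsilon}+\sqrt{\frac L\mu}\Big(1+\ell\sqrt{\frac{\chi_1}\rho}\Big)\Big)\log\frac{\Delta+\Gamma_0^2/L}{\epsilon}\right).$$
- **(Non-convexity.)** If $\epsilon\le L\Delta$, then $\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\hat x_k)\|^2\le\epsilon$ after time
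$$\mathcal O\left(\Big(\frac{L\Delta}\epsilon+\log\Big(1+\frac{\Gamma_0^2}{L\Delta}\Big)\Big)\Big(1+\frac{\sigma^2}{n\epsilon}+\ell\sqrt{\frac{\chi_1}\rho}\Big)\right).$$

### 3.5 Interpretation and comparison with synchronous methods

Let $\lambda_{ij}=1/d_i+1/d_j$, so that the network makes $n$ exchanges per unit of time in expectation. Let $P$ be the synchronous gossip matrix with Metropolis or maximal-degree weights. Then $P_{ij}\le\lambda_{ij}$ on every edge, so $I-P\preceq\Lambda$ and $\chi_1\le1/\mathrm{gap}(P)$. Ballast therefore needs time $\mathcal O(\mathrm{gap}(P)^{-1/2})$ to reduce the error by a constant factor. This is the Chebyshev round count, with $n$ exchanges per unit of time in place of $|\mathcal E|$ per round.

The bounds of Theorem 3.9 likewise match the optimal synchronous rates of [9, 12, 20]. The match is up to constants in the strongly convex case with $\sigma=0$, and up to logarithms otherwise.

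**Table 2.** Guaranteed number of exchanges per constant-factor reduction of the averaging error.

| Method | Ring | Complete | Barbell | Necklace |
|---|---|---|---|---|
| Synchronous Chebyshev, Metropolis weights | $n^2$ | $n^2$ | $n^3$ | $n^{8/3}$ |
| Continuized gossip, A²CiD² | $n^2$ | $n$ | $n^{5/2}$ | $n^{7/3}$ |
| **Ballast** | $n^2$ | $n$ | $n^2$ | $n^2$ |

On the ring, the barbell and the necklace, $\sqrt{\chi_1}\asymp n$, and information needs expected time $\Omega(n)$ to cross the network. No algorithm using these exchanges can therefore improve on the order $\sqrt{\chi_1}$ there.

These are also the slowest cases. The degrees along a shortest path sum to at most $3n$, so the resistance $R_{uv}$ between any two vertices is at most $3n$. Hence $\chi_1\le\mathrm{Tr}\,\Lambda^+=\frac1n\sum_{u<v}R_{uv}\le\frac32n^2$. Ballast thus averages in time $\mathcal O(n\log(1/\epsilon))$ on every graph, a pairwise counterpart of Olshevsky's synchronous theorem [17].

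## 4 Conclusion

Under uniform neighbor selection, pairwise gossip admits full Chebyshev acceleration on every graph, at the price of one scalar mass per worker. Our results are theoretical and we report no experiments. Like those of [13], they assume a shared clock, instantaneous exchanges and parameters computed from the topology. Learning the masses during training and handling delays are natural next steps.

## References

[1] V. L. Alev, N. Anari, L. C. Lau, S. Oveis Gharan. Graph clustering using effective resistance. ITCS, 2018.

[2] S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. IEEE Trans. Inf. Theory, 2006.

[3] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié, A. Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. NeurIPS, 2021.

[4] M. Even, H. Hendrikx, L. Massoulié. Asynchrony and acceleration in gossip algorithms. arXiv:2011.02379.

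[5] H. Hendrikx, F. Bach, L. Massoulié. Accelerated decentralized optimization with local updates for smooth and strongly convex objectives. AISTATS, 2019.

[6] J. Holm, V. King, M. Thorup, O. Zamir, U. Zwick. Random k-out subgraph leaves only O(n/k) inter-component edges. FOCS, 2019.

[7] R. M. Foster. The average impedance of an electrical network. Reissner Anniversary Volume, 1949.

[8] N. Kluger, A. Attia, T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757.

[9] D. Kovalev, A. Salim, P. Richtárik. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. NeurIPS, 2020.

[10] H. Li, Z. Lin. Accelerated gradient tracking over time-varying graphs for decentralized optimization. JMLR, 2024.

[11] N. Loizou, P. Richtárik. Revisiting randomized gossip algorithms. arXiv:1905.08645.

[12] Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.

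[13] A. Nabli, E. Belilovsky, E. Oyallon. A²CiD²: Accelerating asynchronous communication in decentralized deep learning. NeurIPS, 2023.

[14] A. Nabli, E. Oyallon. DADAO: Decoupled accelerated decentralized asynchronous optimization. ICML, 2023.

[15] H. Narayanan. Distributed averaging in the presence of a sparse cut. PODC, 2008.

[16] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

[17] A. Olshevsky. Linear time average consensus and distributed optimization on fixed graphs. SIAM J. Control Optim., 2017.

[18] S. Pu, W. Shi, J. Xu, A. Nedić. Push–pull gradient methods for distributed optimization in networks. IEEE Trans. Autom. Control, 2021.

[19] G. Qu, N. Li. Accelerated distributed Nesterov gradient descent. IEEE Trans. Autom. Control, 2020.

[20] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

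[21] D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.

[22] M. Sun, K. Yuan. Accelerated decentralized stochastic gradient descent for strongly convex optimization. arXiv:2606.07496.

[23] A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. NeurIPS, 2024.

# Appendix

## A Notations

Let $\mathrm{Var}(x)=\sum_iw_i\|x^i-\hat x\|^2$. Since $\bar r\le m_i\le r_i+\bar r$, we have $w_i\ge1/(2n)$. Therefore
$$\widehat{x^\sharp}=\bar x,\qquad\|x-\hat x\mathbf 1\|_n^2\le2\,\mathrm{Var}(x),\qquad\mathrm{Var}(x^\sharp)\le2\|x\|_n^2.\tag{3}$$

We write $\mathcal L$ for the generator of (2). The jump rates are finite and the coefficients grow at most linearly in mean square, so Dynkin's formula applies to the functions of quadratic growth used below.

## B Technical Preliminaries

In this section, Assumption 3.3 holds with $\rho=1$. Let $A=\Lambda+\chi_1^{-1}I$. For $Z\subseteq V$, let $G_Z$ be the inverse of the principal submatrix of $A$ on $V\setminus Z$, extended by zeros. This is the Green function with $Z$ grounded. Put $G=G_\emptyset$ and $R'_e=b_e^{\mathsf T}Gb_e$. Since $A\preceq2\Lambda$ on $\mathbf 1^\perp$, we have $R'_e\ge R_e/2$, and so
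$$r_i\le\max_{e\ni i}R'_e.\tag{4}$$

**Lemma B.1.** Let $Z\subseteq V$ and, where it appears, $z\notin Z$.

(a) $0\le G_Z(v,z)\le G_Z(z,z)$ for all $v$.

(b) $G_{Z\cup\{z\}}(v,v')=G_Z(v,v')-G_Z(v,z)G_Z(v',z)/G_Z(z,z)$. In particular, $G_Z$ decreases in the semidefinite order as $Z$ grows.

(c) $\sum_e\lambda_e\,b_e^{\mathsf T}(G-G_Z)b_e\le|Z|$.

(d) $\frac1{d_z}\sum_{v\sim z}\big(G_Z(z,z)-G_Z(v,z)\big)\le1$.

(e) $G(v,v)\le1+\chi_1/d_v$ for every vertex $v$, and $R'_e\le2+2\chi_1\lambda_e$ for every edge $e$.

*Proof.* The function $h=G_Z(\cdot,z)$ vanishes on $Z$, and for $v\notin Z$ it satisfies
$$\chi_1^{-1}h(v)+\sum_{j\sim v}\lambda_{vj}\big(h(v)-h(j)\big)=\mathbf 1_{v=z}.$$
So $h$ has no negative minimum, and a positive maximum can occur only at $z$. This is (a). At $v=z$ all terms on the left are nonnegative and $\lambda_{zj}\ge1/d_z$, which gives (d).

Part (b) is the Schur complement formula. Part (c) is a form of Foster's identity [7]: its left side is $\mathrm{Tr}\,\Lambda(G-G_Z)\le\mathrm{Tr}\,A(G-G_Z)=n-(n-|Z|)$.

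Finally, $G\mathbf 1=\chi_1\mathbf 1$, so (a) and (d) give $G(v,v)\le1+\chi_1/d_v$. For $e=\{i,j\}$, it follows that $R'_e\le G(i,i)+G(j,j)\le2+2\chi_1\lambda_e$. ∎

## C Proof of the main results

### C.1 The resistance inequality

*Proof of Theorem 3.4.* Dividing all rates by $\rho$ multiplies each $r_i$ by $\rho$ and leaves $\chi_1\Lambda$ unchanged. We may therefore assume $\rho=1$.

Fix $u$. For $e=\{i,j\}$, let $\underline u_e=\min(|u_i|,|u_j|)$. The main task is to bound
$$Y=\sum_e(R'_e-16)_+\,\underline u_e^{\,2}.$$

Give each vertex the priority $\omega_v=d_vu_v^2$. Scan the vertices in order of non-increasing priority, starting with no vertex grounded. Ground the scanned vertex if its diagonal entry in the current Green function exceeds 8. Let $Z$ be the final grounded set, and let $S=\sum_{z\in Z}\omega_z$. We bound $Y$ by $S$, and then $S$ in terms of $Y/2$.

**Step 1: $Y\le S$.** For $t>0$, the set $V_t=\{v:\omega_v>t\}$ is an initial segment of the scan. Put $Z_t=Z\cap V_t$. By the scanning rule and (b), $G_{Z_t}(i,i)\le8$ for all $i\in V_t$. By (a), every edge $e\subseteq V_t$ then satisfies $b_e^{\mathsf T}G_{Z_t}b_e\le16$. All terms in (c) are nonnegative, so
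$$\sum_{e\subseteq V_t}\lambda_e(R'_e-16)_+\le|Z_t|.$$
Integrating over $t>0$ gives
$$\sum_{e=\{i,j\}}\lambda_e\min(\omega_i,\omega_j)\,(R'_e-16)_+\le S.$$
Assumption 3.3 gives $\lambda_e\min(\omega_i,\omega_j)\ge\lambda_e\min(d_i,d_j)\,\underline u_e^{\,2}\ge\underline u_e^{\,2}$. Hence $Y\le S$.

**Step 2: charging $S$ to neighbors.** Let $z\in Z$. Let $G^-$ be the Green function just before $z$ is grounded, and put $g=G^-(z,z)>8$. Call $(z,v)$ a *charge* if $v\sim z$ and $G^-(v,z)\ge g-2$. Charges have four properties.

1. Each $z\in Z$ makes at least $d_z/2$ charges. This follows from (a), (d) and Markov's inequality.
2. If $(z,v)$ is a charge, grounding $z$ lowers the diagonal entry at $v$ by at least $(g-2)^2/g>4$. This follows from (b).
3. Each edge carries at most one charge. Indeed $G^-(v,z)>0$, so $v$ was not grounded before $z$.
4. If $(z,v)$ is a charge, then $\chi_1\lambda_{zv}\ge7$. Indeed $8<G(z,z)\le1+\chi_1/d_z$ by (b) and (e).

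Call a charge $(z,v)$ *short* if $R'_{zv}\le24$, and *long* otherwise. Consider the first short charge $(z,v)$ received by a vertex $v$. Let $G^+$ be the Green function just after $z$ is grounded. Its row at $z$ vanishes, so
$$G^+(v,v)=b_{zv}^{\mathsf T}G^+b_{zv}\le R'_{zv}\le24.$$
Diagonal entries never increase and stay nonnegative. By property 2, $v$ receives at most five later charges. Each vertex therefore receives at most six short charges.

A long charge lies on an edge with $(R'_e-16)_+>8$. Using property 3 for the long charges, we obtain
$$\sum_{\text{charges}}\underline u_{zv}^{\,2}\le6\|u\|^2+\frac Y8.$$
Properties 3 and 4 give $\sum_{\text{charges}}(u_z-u_v)^2\le\frac17\chi_1u^{\mathsf T}\Lambda u$. Since $|u_z|\le\underline u_{zv}+|u_z-u_v|$, property 1 yields
$$S\le2\sum_{\text{charges}}u_z^2\le24\|u\|^2+\frac Y2+\frac47\chi_1u^{\mathsf T}\Lambda u.$$
Together with Step 1, this proves
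$$Y\le48\|u\|^2+\tfrac87\chi_1u^{\mathsf T}\Lambda u.\tag{5}$$

**Step 3: conclusion.** By (4), $r_i\le16+\sum_{e\ni i}(R'_e-16)_+$. For $e=\{i,j\}$ we have $u_i^2+u_j^2\le3\underline u_e^{\,2}+2(u_i-u_j)^2$, and (e) gives $(R'_e-16)_+\le2\chi_1\lambda_e$. Hence, by (5),
$$\sum_ir_iu_i^2\le16\|u\|^2+3Y+4\chi_1u^{\mathsf T}\Lambda u\le160\|u\|^2+8\chi_1u^{\mathsf T}\Lambda u.$$

Taking $u=\mathbf 1$ gives $\bar r\le160$. Both sides of (1) are unchanged when a constant is added to $u$, so we may take $u\perp\mathbf 1$ there. Then $\|u\|^2\le\chi_1u^{\mathsf T}\Lambda u$, and
$$\sum_im_i(u_i-\hat u)^2\le\sum_i(r_i+\bar r)u_i^2\le328\,\chi_1u^{\mathsf T}\Lambda u.$$
Finally, $328\le19^2$. ∎

### C.2 The Lyapunov potential

Exchanges preserve the weighted means of $x$ and $\tilde x$, and gradient steps change both by the same amount. The two means start equal, so they remain equal. They are constant when $\gamma=0$.

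Let $D=\mathrm{diag}(m_i)$ and $m=\sum_im_i$. For $p=1$, put $u=x-\hat x\mathbf 1$ and $\pi=D(\tilde x-\hat x\mathbf 1)$, so that $\pi\perp\mathbf 1$. Define
$$\Phi(x,\tilde x)=\frac1m\Big(u^{\mathsf T}Du+\chi_\star^{-2}\,\pi^{\mathsf T}\Lambda^+\pi\Big).$$
For $p>1$, sum over the coordinates.

**Lemma C.1.** We have $\mathrm{Var}(x)\le\Phi(x,\tilde x)$ and $\Phi(x,x)\le2\,\mathrm{Var}(x)$. If $\gamma=0$, then $\mathcal L\Phi\le-\eta\Phi$.

*Proof.* It suffices to treat $p=1$. The first claim is immediate. Let $h=\Lambda^+Du$. Since $Du\perp\mathbf 1$, Cauchy–Schwarz and (1) give
$$h^{\mathsf T}\Lambda h=(h-\hat h\mathbf 1)^{\mathsf T}Du\le\chi_\star(h^{\mathsf T}\Lambda h)^{1/2}(u^{\mathsf T}Du)^{1/2}.$$
Thus $(Du)^{\mathsf T}\Lambda^+Du\le\chi_\star^2u^{\mathsf T}Du$, which proves the second claim.

This bound and $2\pi^{\mathsf T}\Lambda^+Du\le\pi^{\mathsf T}\Lambda^+\pi+(Du)^{\mathsf T}\Lambda^+Du$ show that the drift contributes to $m\mathcal L\Phi$ the amount
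$$2\eta u^{\mathsf T}(\pi-Du)+2\eta\chi_\star^{-2}\pi^{\mathsf T}\Lambda^+(Du-\pi)\le2\eta\,u^{\mathsf T}\pi-\eta m\Phi.$$

Consider an exchange on $e=\{i,j\}$, and let $\delta=b_e^{\mathsf T}u$. It lowers $u^{\mathsf T}Du$ by $\frac{m_im_j}{m_i+m_j}\delta^2\ge\frac14R_e\delta^2$, because $m_i,m_j\ge R_e/2$. It replaces $\pi$ by $\pi-\frac{\chi_\star}2\delta b_e$, which changes the second term of $m\Phi$ by $-\chi_\star^{-1}\delta\,b_e^{\mathsf T}\Lambda^+\pi+\frac14R_e\delta^2$. Summing with the rates $\lambda_e$, the exchanges contribute at most
$$-\chi_\star^{-1}u^{\mathsf T}\Lambda\Lambda^+\pi=-2\eta\,u^{\mathsf T}\pi.$$
Adding the two contributions proves the lemma. ∎

*Proof of Theorem 3.5.* For $\gamma=0$ and any start $x_0=\tilde x_0$, Lemma C.1 gives
$$\hat x_t=\hat x_0,\qquad\mathbb E\,\mathrm{Var}(x_t)\le2e^{-\eta t}\,\mathrm{Var}(x_0).\tag{6}$$
Take $x_0=v^\sharp$ and apply (3). The last assertion follows from Theorem 3.4. ∎

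## D Proofs for optimization

### D.1 Proof of Proposition 3.8

Let $H=(\nabla f_i(x^i))_i$, and write $\nabla f$ for $\nabla f(\hat x)$. Smoothness and (3) give
$$\|\bar H-\nabla f\|^2\le2L^2\Phi,\qquad\|H\|_n^2\le2\zeta^2+2\|\nabla f\|^2+4L^2\Phi.$$
A gradient step at $i$ moves $\hat x$ by $-\frac\gamma n\nabla F_i$. Therefore
$$\mathcal Lf(\hat x)\le-\frac\gamma2\|\nabla f\|^2+\gamma L^2\Phi+\frac{L\gamma^2}{2n}\big(\sigma^2+\|H\|_n^2\big).\tag{7}$$

The potential $\Phi$ is a positive semidefinite quadratic form, and $\Phi(v^\sharp,v^\sharp)\le4\|v\|_n^2$ for every $v$. Gradient steps thus add at most $4\gamma\sqrt\Phi\,\|H\|_n+4\gamma^2(\sigma^2+\|H\|_n^2)$ to $\mathcal L\Phi$. By Lemma C.1 and Young's inequality,
$$\mathcal L\Phi\le-\frac{\Phi}{4\chi_\star}+4\gamma^2\sigma^2+16\gamma^2(1+\chi_\star)\|H\|_n^2.$$

Let $\langle\cdot\rangle$ denote the expectation averaged over $[0,T]$. Initially $\Phi=0$. For $c^2\le1/512$, integrating the last inequality gives
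$$\langle\Phi\rangle\le32\gamma^2\chi_\star\sigma^2+256\gamma^2\chi_\star(1+\chi_\star)\big(\zeta^2+\langle\|\nabla f\|^2\rangle\big).$$
Integrating (7) gives
$$\tfrac12\langle\|\nabla f\|^2\rangle\le\frac\Delta{\gamma T}+3L^2\langle\Phi\rangle+\frac{L\gamma}n\big(\sigma^2+\zeta^2+\langle\|\nabla f\|^2\rangle\big).$$
After substitution, the coefficient of $\langle\|\nabla f\|^2\rangle$ on the right is at most $768c^2+c$. This is below $1/4$ for $c=1/100$, and the result follows. ∎

### D.2 Proof of Theorem 3.9

Put $\gamma=1/(4L)$ and $c_0=10^{-6}$, and assume $\theta\le c_0$ and $\tau\ge1/c_0$. In the strongly convex case, let $a=\sqrt{\mu/(8L)}$ and $\beta=\frac{1-a}{1+a}$. In the non-convex case, let $a=\beta=0$.

By (6), $\mathrm{Mix}$ preserves weighted means and multiplies $\mathrm{Var}$ by at most $\theta$ in expectation. By (3) and induction, $\hat s_k=\bar g_k$. Hence $\hat x_{k+1}=\hat y_k-\gamma\bar g_k$ for $k\ge0$.

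Let $H_k=(\nabla f_i(y_k^i))_i$ and define
$$C_k=L^2\,\mathbb E\|y_k-\hat y_k\mathbf 1\|_n^2,\quad U_k=\mathbb E\|H_k-g_{k-1}\|_n^2,\quad\nu_k=\mathbb E\|g_k-H_k\|_n^2,\quad Q_k=\mathbb E\|\bar g_k\|^2.$$
Given the past, the increments $g^i_k-g^i_{k-1}$ are independent compound Poisson sums with means $H^i_k-g^i_{k-1}$. Consequently
$$\nu_k\le\frac{\sigma^2+U_k}\tau,\qquad\mathbb E\|g_k-g_{k-1}\|_n^2=U_k+\nu_k,\qquad\mathbb E\|\bar H_k\|^2=Q_k-\frac{\nu_k}n.\tag{8}$$
The error to be controlled is $\mathsf E_k=C_k+\nu_k/n$.

**Descent, non-convex case.** Let $\Psi_k=\mathbb Ef(\hat x_k)-\inf f$ and $J_k=Q_k$. We have $\mathbb E\|\bar H_k-\nabla f(\hat x_k)\|^2\le C_k$. Smoothness and (8) then give, for $k\ge0$,
$$\Psi_{k+1}\le\Psi_k-\frac{\mathbb E\|\nabla f(\hat x_k)\|^2}{8L}-\frac{J_k}{16L}+\frac{2\mathsf E_k}L.\tag{9}$$

**Descent, strongly convex case.** Let $x^*$ minimize $f$, and define
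$$B_k(v)=\frac1n\sum_i\Big(f_i(v)-f_i(y^i_k)-\langle\nabla f_i(y^i_k),v-y^i_k\rangle\Big).$$
The function $f-B_k$ is affine with gradient $\bar H_k$. Moreover,
$$\tfrac\mu2\|v\mathbf 1-y_k\|_n^2\le B_k(v)\le\tfrac L2\|v\mathbf 1-y_k\|_n^2,\qquad\frac1n\sum_i\|\nabla f_i(v)-H^i_k\|^2\le2LB_k(v).\tag{10}$$

Set $z_k=((1+a)\hat y_k-\hat x_k)/a$ and $z'_k=(1-a)z_k+a\hat y_k$. Then $z_0=x_{\rm in}$, and the choice of $\beta$ gives
$$az_{k+1}=\hat x_{k+1}-(1-a)\hat x_k=az'_k-\gamma\bar g_k.$$
Since $\mu/4=a^2/(2\gamma)$, we obtain the two identities
$$\begin{aligned}
f(\hat x_{k+1})-(1-a)f(\hat x_k)-af(x^*)&=\langle\bar H_k,a(z'_k-x^*)-\gamma\bar g_k\rangle+B_k(\hat x_{k+1})-(1-a)B_k(\hat x_k)-aB_k(x^*),\\
\tfrac\mu4\|z_{k+1}-x^*\|^2&=\tfrac\mu4\|z'_k-x^*\|^2-a\langle\bar g_k,z'_k-x^*\rangle+\tfrac\gamma2\|\bar g_k\|^2.
\end{aligned}$$
Add them and take expectations. The inner products with $z'_k-x^*$ cancel. Convexity gives $\|z'_k-x^*\|^2\le(1-a)\|z_k-x^*\|^2+a\|\hat y_k-x^*\|^2$, and (10) gives
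$$\mathbb EB_k(x^*)\ge\tfrac\mu4\mathbb E\|\hat y_k-x^*\|^2-\tfrac\mu{2L^2}C_k,\qquad\mathbb EB_k(\hat x_{k+1})\le\tfrac\gamma4Q_k+\tfrac1LC_k.$$
Let $\Psi_k=\mathbb E\big[f(\hat x_k)-f(x^*)+\frac\mu4\|z_k-x^*\|^2\big]$ and $J_k=Q_k+L\,\mathbb EB_k(\hat x_k)$. Using (8) and $a\le1/2$, we conclude that for $k\ge0$,
$$\Psi_{k+1}\le(1-a)\Psi_k-\frac{J_k}{16L}+\frac{2\mathsf E_k}L.\tag{11}$$
In both cases $\Psi_0\le2\Delta$, and we set $J_k=0$ for $k<0$.

**Summing the errors.** Let $q_k=2^k$ for $k<0$ and $q_k=(1-a)^{-k}$ for $k\ge0$. For a sequence $W$, write $[W]=\sum_{k=-k_0}^{K-1}q_kW_k$. All sequences are taken to be zero before index $-k_0$. Since $q_k\le2q_{k-1}$, delaying a nonnegative sequence by one step multiplies its bracket by at most 2.

Let $P_{-k_0}=\Gamma_0^2$, and for $k>-k_0$ let $P_k=\frac1n\sum_i\mathbb E\|\nabla f_i(\hat y_k)-\nabla f_i(\hat y_{k-1})\|^2$. Then $P_k=0$ for $-k_0<k\le0$. For $k\ge1$, in the non-convex case, $P_k\le Q_{k-1}/16$. In the strongly convex case, passing through the points $y^i_k$ and $\hat x_k$ and using (10) gives $P_k\le3C_k+6L\,\mathbb EB_k(\hat x_k)+\frac3{16}Q_{k-1}$. In both cases,
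$$[P]\le2^{-k_0}\Gamma_0^2+3[\mathsf E]+6[J].\tag{12}$$

Put $S_k=\mathbb E\,\mathrm{Var}(s_k)$, $X_k=L^2\,\mathbb E\,\mathrm{Var}(x_k)$ and $Y_k=L^2\,\mathbb E\,\mathrm{Var}(y_k)$. The updates, (3) and (8) give
$$S_k\le2\theta S_{k-1}+4\theta(U_k+\nu_k),\qquad X_k\le2\theta Y_{k-1}+\tfrac18S_{k-1},\qquad Y_k\le8X_k+2X_{k-1},$$
$$C_k\le2Y_k,\qquad U_k\le4(C_k+P_k+C_{k-1}+\nu_{k-1}).$$
Taking brackets in the first four inequalities yields $[S]\le8\theta[U+\nu]$, $[Y]\le6[S]$ and $[C]\le96\theta[U+\nu]$. The fifth inequality and (8) then yield
$$[U+\nu]\le4[P]+1152\,\theta[U+\nu]+\tfrac9\tau\big([\sigma^2]+[U]\big),$$
so $[U+\nu]\le8[P]+18[\sigma^2]/\tau$. With $\Sigma=(\theta+\frac1n)[\sigma^2]/\tau$, it follows that
$$[\mathsf E]\le\Big(96\theta+\frac1{n\tau}\Big)[U+\nu]+\frac{[\sigma^2]}{n\tau}\le776\,c_0[P]+\mathcal O(\Sigma).$$
Substituting (12) gives
$$[\mathsf E]\le\tfrac1{32}[J]+2^{-k_0}\Gamma_0^2+\mathcal O(\Sigma).\tag{13}$$

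**Choosing the parameters.** Multiply (9) or (11) by $q_k$ and sum over $0\le k<K$. By (13), the terms in $[J]$ cancel. Take $\theta=c_0$ if $\sigma=0$, and $\theta=c_0/n$ otherwise. Each iteration then lasts $\tau+\mathcal O(\ell\chi_\star)$.

In the non-convex case, take $k_0=\lceil\log_2(1+\Gamma_0^2/(L\Delta))\rceil$. Since $[1]\le K+1$, we get
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\hat x_k)\|^2=\mathcal O\Big(\frac{L\Delta}K+\frac{\sigma^2}{n\tau}\Big).$$
Choose $K\asymp L\Delta/\epsilon$ and $\tau\asymp1+\sigma^2/(n\epsilon)$.

In the strongly convex case, take $k_0=0$. Since $[1]\le q_{K-1}/a$, we get
$$\Psi_K=\mathcal O\Big((1-a)^K\Big(\Delta+\frac{\Gamma_0^2}L\Big)+\frac{\sigma^2}{n\tau\sqrt{\mu L}}\Big).$$
Choose $K\asymp\sqrt{L/\mu}\,\log((\Delta+\Gamma_0^2/L)/\epsilon)$ and $\tau\asymp1+\sigma^2/(n\epsilon\sqrt{\mu L})$.

The total time is $(K+k_0)(\tau+\mathcal O(\ell\chi_\star))$, and Theorem 3.4 gives the stated bounds. ∎

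## E Lower bound for equal masses

*Proof of Proposition 3.6.* Put $d=N^2$, so that $n\asymp d^{3/2}$. Call the vertices of the cycle *hubs*, and let $\mathcal C$ be the set of cycle edges. These edges have rate $\lambda_{\mathcal C}=2/(d+2)$. The other edges at a hub have rate $c=1/d+1/(d+2)$. We work with $p=1$.

**Spectrum.** A zero-sum vector supported on the non-hub vertices of one clique has eigenvalue $2+c$. On the orthogonal complement of these vectors, the Fourier transform along the cycle reduces $\Lambda$ to the blocks
$$\begin{pmatrix}cd+\lambda_{\mathcal C}\kappa&-c\sqrt d\\-c\sqrt d&c\end{pmatrix},\qquad\kappa=2-2\cos\frac{2\pi j}N,\quad0\le j<N,$$
where the first coordinate is the hub. The trace is of order 1 and the determinant is $c\lambda_{\mathcal C}\kappa$. The eigenvalues are therefore $\lambda_+\asymp1$ and $\lambda_-\asymp\kappa/d^2$. Thus $\chi_1\asymp d^3\asymp n^2$, and Theorem 3.4 gives $\chi_\star=\mathcal O(n)$.

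Let $\omega_\pm$ be the squared hub coordinates of the unit eigenvectors. For $\lambda_-$, the ratio of the two coordinates is $(1-\lambda_-/c)/\sqrt d$, so $\omega_-\asymp1/d$.

**The mean.** If $\eta=0$ or $\tilde\alpha=\alpha$, then $\mathbb Ex_t=e^{-\alpha t\Lambda}x_0$. In that case $T\ge\chi_1/2$ and we are done.

Otherwise, put $k=\eta(\alpha+\tilde\alpha)>0$ and $a_\lambda=2\eta+\alpha\lambda$. Along an eigenvector with eigenvalue $\lambda>0$, the mean has Laplace transform
$$\frac{s+2\eta}{s^2+a_\lambda s+k\lambda}.$$
The denominator equals $\eta\lambda(\tilde\alpha-\alpha)\ne0$ at $s=-2\eta$, so both of its roots are poles. By hypothesis, their real parts are at most $-1/(2T)$. Their product is $k\lambda$, and the sum of their reciprocals is $-a_\lambda/(k\lambda)$. Taking $\lambda=1/\chi_1$ gives
$$T\ge\frac12\sqrt{\frac{\chi_1}k}\qquad\text{and}\qquad T\ge\frac{\eta\chi_1}{2k}.\tag{14}$$

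**The fluctuations.** Let $\phi_\lambda$ solve $\ddot\phi+a_\lambda\dot\phi+k\lambda\phi=0$ with $\phi(0)=0$ and $\dot\phi(0)=1$. Put $H_t(\lambda)=\alpha\dot\phi_\lambda(t)+k\phi_\lambda(t)$. Variation of constants gives
$$x_t=\mathbb Ex_t-\sum_e\int_0^tH_{t-s}(\Lambda)\,b_e\,(b_e^{\mathsf T}x_{s-})\,(dM^e_s-\lambda_e\,ds).$$

Start from a vector that is not constant on the hubs. Then $\mathcal I=\int_0^\infty\sum_{e\in\mathcal C}\mathbb E(b_e^{\mathsf T}x_t)^2dt$ is positive, and it is finite by hypothesis. The martingales of different edges are orthogonal. Keeping only those of $\mathcal C$, the Itô isometry gives $\mathcal I\ge\mathcal G\,\mathcal I$, where
$$\mathcal G=\lambda_{\mathcal C}\int_0^\infty\sum_{e'\in\mathcal C}\big(b_{e'}^{\mathsf T}H_t(\Lambda)b_e\big)^2dt=\frac{\lambda_{\mathcal C}}N\sum_{j=1}^{N-1}\kappa^2\int_0^\infty\big(\omega_-H_t(\lambda_-)+\omega_+H_t(\lambda_+)\big)^2dt.$$
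By symmetry, this does not depend on $e\in\mathcal C$. Hence $\mathcal G\le1$.

We claim that the cross terms in $\mathcal G$ are positive. For $\lambda,\lambda'>0$, let $I_0=\int\phi_\lambda\phi_{\lambda'}$, $I_1=\int\dot\phi_\lambda\phi_{\lambda'}$ and $I_2=\int\dot\phi_\lambda\dot\phi_{\lambda'}$, with integrals over $[0,\infty)$. The differential equations and integration by parts give
$$I_2=a_\lambda I_1+k\lambda I_0=-a_{\lambda'}I_1+k\lambda'I_0,\qquad(a_\lambda+a_{\lambda'})I_2+k(\lambda'-\lambda)I_1=1.$$
The first two equations yield
$$I_1=\frac{k(\lambda'-\lambda)}{a_\lambda+a_{\lambda'}}I_0,\qquad I_2=\frac{k(a_\lambda\lambda'+a_{\lambda'}\lambda)}{a_\lambda+a_{\lambda'}}I_0.$$
The third then forces $I_0>0$ and $I_2>0$. So $\int H_t(\lambda)H_t(\lambda')\,dt=\alpha^2I_2+k^2I_0>0$, as claimed. For $\lambda=\lambda'$, the same equations give $\int H_t(\lambda)^2dt\ge k/(2a_\lambda\lambda)$.

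At least $N/3$ frequencies have $\kappa\ge2$. For these, $\lambda_-\asymp d^{-2}\asymp\omega_-^2$. Keeping only their $\lambda_-$ terms gives
$$1\ge\mathcal G=\Omega\Big(\frac1d\cdot\frac k{\eta+d^{-2}}\Big).$$
Thus $k=\mathcal O(1/d)$ or $k=\mathcal O(d\eta)$. By (14), the first case gives $T=\Omega(\sqrt{d\chi_1})$ and the second gives $T=\Omega(\chi_1/d)$. Both are $\Omega(d^2)=\Omega(n^{4/3})$. ∎
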